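# A short proof of the stability theorem for variational Bayesian mixture approximations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zobay (2014) computed the determinant and, for equal weights, the spectrum of the Hessian of the Kullback-Leibler distance at a mixture whose components coincide. We obtain both from one short argument, assuming, as in that work, smooth trial densities and exchangeability of differentiation and integration. Once the weights are factored out, the Hessian acts separately on the average of the component displacements and on their differences. The proof needs no matrix square root, determinant lemma or limiting argument, and it includes singular matrices and zero weights without special treatment. It also corrects an exponent in the published determinant formula. The accompanying criterion for a local minimum follows from the non-negativity of relative entropy, uniformly in the weights and the number of components.

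**AMS 2000 subject classifications:** Primary 62F15; secondary 62E17.

**Keywords and phrases:** Variational inference, mixture distributions, stability analysis, component splitting.

## 1. Introduction

The Variational Bayes (VB) method replaces a target density $\pi$ by the member of a tractable family that is closest to it in Kullback-Leibler (KL) distance. Enlarging the family to include mixtures cannot worsen the optimum, but it makes the optimization more expensive. One would therefore like to know in advance whether there is anything to gain.

Zobay (2014) approached this question by viewing the best single component as a mixture of $k$ identical copies and perturbing the copies independently. The main theorem of that paper, its Theorem 2, expresses the determinant of the resulting Hessian, and its spectrum at equal weights, through two single-component matrices $A$ and $B$. The proof applies the matrix determinant lemma to a factorization involving $B^{1/2}$. It first takes $A$ and $B$ to be invertible and then removes this restriction by continuity.

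Coincident components have also been studied in other settings. Fukumizu and Amari (2000) considered duplicated units in neural networks, and Fukumizu, Akaho and Amari (2003) considered mixture likelihoods. Their basic device is to separate the common motion of the copies from their relative motion. Versions for any number of copies appear in Fukumizu, Yamaguchi, Mototake and Tanaka (2019) and Liu, Wu and Wang (2019), and Ding, Li and Sun (2026) give a recent classification of such stationary points for two-layer networks. This device splits the Hessian as a quadratic form. It determines the signs of the eigenvalues, but the change of variables preserves neither their values nor the determinant in general.

The purpose of the present paper is to prove the stability theorem with less work than either route requires. We keep the separation into common and relative motion, which belongs to the authors above and is also familiar from the theory of synchronized systems (Pecora and Carroll 1998). The simplification comes from factoring the weights out of the Hessian first. The remaining matrix need not be symmetric, but averaging and subtracting its block rows shows that it is *similar* to $\operatorname{diag}(A+B,A,\ldots,A)$. Both parts of the theorem can then be read off.

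One correction is necessary. The factor $\prod_i w_i$ in Eq. (23) of Zobay (2014) must be replaced by $\prod_i w_i^p$, where the $w_i$ are the weights and $p$ is the number of parameters per component. The printed formula is right for $p=1$ and false in general. We prove the corrected formula for all $p$.

Section 2 fixes the setting and adds a brief derivation of Zobay's entropy bound. Section 3 states the stability results and compares the proofs. Two examples are given in Sec. 4, and Sec. 5 concludes. Appendix A proves the results of Sec. 3 from the definitions.

## 2. Mixtures as trial functions

### 2.1. Setting and assumptions

Let $q(\theta)$ be a family of probability densities depending smoothly on a parameter $\theta$ in an open subset of $\mathbb R^p$. The densities $q(\theta)$ and $\pi$ are positive on a common domain of integration. For weights $w_i\ge0$ with $\sum_{i=1}^k w_i=1$, put

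$$
m=\sum_{i=1}^k w_i\,q(\theta^{(i)}),\qquad \mathrm{KL}^{(k)}=\int m\log\frac m\pi. \tag{1}
$$

Throughout the stability analysis we assume, as does Zobay (2014), that differentiation and integration can be exchanged. Precisely, the integrals in (1) and in (3) below are finite and twice continuously differentiable in the component parameters, and their derivatives may be taken under the integral sign. The same is assumed for $\int q(\theta)=1$, so that $\int\partial_\theta q(\theta)=0$.

Fix a parameter $\theta_0$, write $q_0=q(\theta_0)$, and define the symmetric $p\times p$ matrices

$$
A=\int\partial_{\theta\theta}q(\theta_0)\log\frac{q_0}{\pi},\qquad
B=\int\frac{\partial_\theta q(\theta_0)\,[\partial_\theta q(\theta_0)]^T}{q_0}. \tag{2}
$$

For Corollary 2 and the second example only, we also use the function

$$
f(\theta)=\int q(\theta)\log\frac{q_0}{\pi}. \tag{3}
$$

We call a mixture *coincident* if $\theta^{(1)}=\cdots=\theta^{(k)}=\theta_0$. Its density is $q_0$, whatever the weights. At such a mixture we consider the $kp\times kp$ matrices

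$$
H=\big[\partial_{\theta^{(j)},\theta^{(l)}}\mathrm{KL}^{(k)}\big]_{j,l=1}^k,\qquad
D=\operatorname{diag}(w_11_p,\ldots,w_k1_p),
$$

where $1_p$ is the identity matrix of order $p$.

### 2.2. The pairwise entropy bound

The numerical method of Zobay (2014) rests on an entropy bound that is independent of the stability theorem. We include it for completeness. The pointwise inequality used below is the one that Zobay obtains by induction; it also follows by expanding a product.

For non-negative integrable functions $r$ and $s$, let

$$
S_1[r]=-\int r\log r,\qquad
S_2[r,s]=-\int r\log\Big(1+\frac sr\Big)-\int s\log\Big(1+\frac rs\Big),
$$

where an integrand is zero wherever its first factor is zero.

**Proposition.** *Let $r_1,\ldots,r_k$ be the weighted components of a mixture $m=\sum_i r_i$, and suppose that each $S_1[r_i]$ is finite. Then*

$$
S_1[m]\ge\sum_i S_1[r_i]+\sum_{i<j}S_2[r_i,r_j].
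$$

*Proof.* Wherever $r_i>0$,

$$
m=r_i\Big(1+\sum_{j\ne i}\frac{r_j}{r_i}\Big)\le r_i\prod_{j\ne i}\Big(1+\frac{r_j}{r_i}\Big).
$$

Take logarithms, multiply by $-r_i$, integrate, and sum over $i$. All integrals are finite because $0\le r\log(1+s/r)\le s$. □

## 3. Stability of single-component approximations

### 3.1. Stability criteria

Suppose that the components of a coincident mixture are displaced by small vectors $v_1,\ldots,v_k$, with weighted average $\bar v=\sum_i w_iv_i$. The gradient for component $j$, taken per unit weight, changes for two reasons. The component itself has moved, which contributes $Av_j$. The mixture density has also changed, which contributes $B\bar v$.

The second contribution is the same for all components, so it survives averaging and cancels from differences. The average therefore responds through $A+B$, and each of the $k-1$ differences responds through $A$. The precise statements follow, numbered as in Zobay (2014), and their proofs are in Appendix A. All of them use the assumptions of Sec. 2.1.

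**Theorem 1.** *If $\theta_0$ is a stationary point of $\mathrm{KL}^{(1)}$, then $\mathrm{KL}^{(k)}$ is stationary at every coincident mixture.*

**Theorem 2.** *For every $\theta_0$, every coincident mixture and every scalar $z$,*

$$
\det(H-zD)=[\det(A-z1_p)]^{k-1}\det(A+B-z1_p)\prod_{i=1}^k w_i^{\,p}. \tag{4}
$$

*In particular,*

$$
\det H=(\det A)^{k-1}\det(A+B)\prod_{i=1}^k w_i^{\,p}, \tag{5}
$$

*and when all weights equal $1/k$, the eigenvalues of $H$, counted with multiplicity, are the solutions $\lambda$ of*

$$
[\det(A-k\lambda1_p)]^{k-1}\det(A+B-k\lambda1_p)=0. \tag{6}
$$

**Corollary 1.** *Let $\theta_0$ minimize $\mathrm{KL}^{(1)}$, and suppose that $A$ has a negative eigenvalue. Then for each $k\ge2$ some $k$-component mixture satisfies $\mathrm{KL}^{(k)}<\mathrm{KL}^{(1)}(\theta_0)$.*

**Corollary 2.** *Let $\theta_0$ minimize $\mathrm{KL}^{(1)}$, and suppose that $A$ is positive definite. Then $\theta_0$ has a neighborhood $U$ such that $\mathrm{KL}^{(k)}\ge\mathrm{KL}^{(1)}(\theta_0)$ for all $k$, all weights and all $\theta^{(1)},\ldots,\theta^{(k)}\in U$. Hence every coincident mixture is a local minimizer in the weights and component parameters jointly.*

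### 3.2. Comparison with earlier arguments

(i) The original proof of Theorem 2 writes $H$ in terms of Kronecker products and factors the coupling term using $B^{1/2}$. It then applies the determinant lemma, simplifies with $A^{-1}$ and $B^{-1}$, and passes to singular matrices by continuity. The spectrum requires a second application of this calculation with $A$ shifted. None of these steps occurs in Appendix A.

(ii) The closest alternative we know is the reparametrization of Fukumizu et al. (2019, Sec. 3.2). In our notation, it starts from nonzero weights and a $(k-1)\times k$ matrix $C$ of full rank with $Cw=0$. The associated change of variables $P$ gives

$$
P^THP=\operatorname{diag}\big(A+B,\ (CWC^T)\otimes A\big),\qquad W=\operatorname{diag}(w_1,\ldots,w_k).
$$

To reach (5) from here, one must still evaluate $[\det(CWC^T)]^p/(\det P)^2$. To reach (6), one must also compute $P^TP$ or choose orthogonal contrasts. In our proof the coordinate change enters as a similarity, so its determinant cancels. Neither a Gram matrix nor an orthogonal basis is needed.

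(iii) The original proof of Corollary 2 follows the eigenvalues of $H$ as the weights vary, and treats zero weights by induction on $k$. At a zero weight, however, $H$ is singular, so the second-derivative test does not control perturbations that make this weight positive. We use a single inequality, (A.3), which covers these perturbations too. It is the tangent inequality for the convex KL functional, an idea familiar from mixture likelihood theory (Lindsay 1983) and variational boosting (Guo et al. 2016). The difference $f(\theta)-f(\theta_0)$ is the admixture derivative in Eq. (17) of Zobay (2014).

## 4. Examples

Both examples use Gaussian components and a target whose logarithm grows at most polynomially. Locally in the parameters, all integrands and their first two derivatives are bounded by a polynomial times a fixed Gaussian. The assumptions of Sec. 2.1 therefore hold by dominated convergence.

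### 4.1. The exponent of the weights

Take $\pi(x)\propto\exp[-(x_1^4+x_2^4)/12]$ and $q(s_1,s_2)=\mathcal N(0,\operatorname{diag}(s_1,s_2))$, so that $p=2$. Then

$$
\mathrm{KL}^{(1)}=\sum_{a=1}^2\Big(\frac{s_a^2}{4}-\frac12\log s_a\Big)+\text{const},
$$

with minimizer $\theta_0=(1,1)$, where $A=B=\frac12 1_2$. For $k=2$ and equal weights, (A.2) gives

$$
H=\frac18\begin{pmatrix}3\cdot1_2&1_2\\1_2&3\cdot1_2\end{pmatrix},\qquad \det H=\frac1{64}.
$$

This agrees with (5), whereas the formula without the exponent $p$ gives $1/16$. The correction changes neither the sign nor the zeros of the determinant, so the published stability criteria are unaffected.

### 4.2. Isotropic generalized normal target

Let $\pi(x)\propto\exp(-|x|^\beta)$ on $\mathbb R^d$ with $\beta>0$, and let $q(s)=\mathcal N(0,s1_d)$. Put $c=\mathbb E|Z|^\beta$ for a standard normal vector $Z$. Up to a constant, $\mathrm{KL}^{(1)}(s)=cs^{\beta/2}-\frac d2\log s$, so the minimizer satisfies $c\beta s_0^{\beta/2}=d$. Moreover,

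$$
f(s)=cs^{\beta/2}-\frac{d\,s}{2s_0}+\text{const},\qquad A=f''(s_0)=\frac{d(\beta-2)}{4s_0^2}.
$$

For $\beta<2$, Corollary 1 shows that two components do better than one. For $\beta\ge2$, the function $f$ is convex and $f'(s_0)=0$, so $f(s)\ge f(s_0)$ for all $s>0$. By (A.3), no finite mixture of centered isotropic Gaussians then improves on $q(s_0)$. For $\beta>2$, this proves the global optimality suggested by the numerical results of Zobay (2014).

## 5. Summary and conclusions

Under the regularity assumptions of Sec. 2.1, the stability analysis of a coincident mixture reduces to two observations. (i) The Hessian is the weight matrix $D$ times a matrix similar to $\operatorname{diag}(A+B,A,\ldots,A)$. This gives the corrected determinant, the spectrum at equal weights and the criterion for improvement. (ii) The KL distance of a mixture is at least the weighted average of $f$ over its components. This gives the criterion for a local minimum, with one neighborhood for all weights and all $k$. When $A$ is positive semidefinite but singular, neither corollary applies, although (A.3) remains valid.

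## Appendix A: Proofs of the results in Section 3

*Proof of Theorem 1.* Differentiating (1) and using $\int\partial_\theta q=0$, we find at any mixture

$$
\partial_{\theta^{(j)}}\mathrm{KL}^{(k)}=w_j\int\partial_\theta q(\theta^{(j)})\log\frac m\pi. \tag{A.1}
$$

At a coincident mixture this equals $w_j\,\partial_\theta\mathrm{KL}^{(1)}(\theta_0)=0$. Varying the weights alone leaves $m=q_0$ unchanged. □

*Proof of Theorem 2.* Set $\theta^{(i)}=\theta_0+tv_i$ and $\bar v=\sum_iw_iv_i$. At $t=0$ we have $\partial_t\log m=[\partial_\theta q(\theta_0)]^T\bar v/q_0$. The product rule in (A.1) therefore gives $H=DM$, where

$$
(Mv)_j=Av_j+B\bar v. \tag{A.2}
$$

Averaging and subtracting these equations yields

$$
\overline{Mv}=(A+B)\bar v,\qquad (Mv)_j-(Mv)_1=A(v_j-v_1).
$$

The quantities $(\bar v,\,v_2-v_1,\ldots,v_k-v_1)$ are linear coordinates on $\mathbb R^{kp}$: if they all vanish, then every $v_j$ equals $\bar v=0$. In these coordinates $M$ is $\operatorname{diag}(A+B,A,\ldots,A)$. Taking determinants in $H-zD=D(M-z1_{kp})$ proves (4). Putting $z=0$ gives (5). For equal weights $D=1_{kp}/k$, and putting $z=k\lambda$ gives (6). □

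*Proof of Corollary 1.* Let $a<0$ be an eigenvalue of $A$. The coincident mixture with equal weights is stationary by Theorem 1, and its Hessian has the eigenvalue $a/k<0$ by (6). A sufficiently small step along a corresponding eigenvector lowers $\mathrm{KL}^{(k)}$ below $\mathrm{KL}^{(1)}(\theta_0)$. □

*Proof of Corollary 2.* Since $m\log(m/q_0)\ge m-q_0$ pointwise, every mixture satisfies

$$
\mathrm{KL}^{(k)}=\int m\log\frac m{q_0}+\sum_iw_if(\theta^{(i)})\ \ge\ \sum_iw_if(\theta^{(i)}). \tag{A.3}
$$

At $\theta_0$, the function $f$ has value $\mathrm{KL}^{(1)}(\theta_0)$, gradient $\partial_\theta\mathrm{KL}^{(1)}(\theta_0)=0$ and positive definite Hessian $A$. Hence $f\ge\mathrm{KL}^{(1)}(\theta_0)$ on some neighborhood $U$ of $\theta_0$, and (A.3) gives the claim. □
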